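\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\hN}{\widehat{\mathcal N}}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\DD}{\mathbb D}
\newcommand{\by}{\mathbf y}

\title{Doeblin-Type Formulas for Reverse Data Processing and for the\\ Private Capacity Threshold of Transmit-or-Measure Channels}
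\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expansion coefficient of a quantum channel is the largest fraction of the relative entropy that the channel preserves for every pair of inputs. We determine it for every finite-dimensional channel. It equals the worst-case probability of unambiguously certifying a pure input against its orthogonal complement, and this probability is a Doeblin-type coefficient of the complementary channel. With a reference system, the answer is a semidefinite program that we call the harmonic Doeblin coefficient. We apply these formulas to the channel that delivers its input with probability $p$ and otherwise delivers only the outcome of a fixed measurement. For every measurement with finitely many outcomes, this channel is antidegradable exactly when $p/(1-p)$ is at most the Doeblin coefficient of the measurement, and it has zero private capacity exactly when $p/(1-p)$ is at most the harmonic Doeblin coefficient. For an explicit qubit measurement, the two thresholds are $p=1/3$ and $p=3/7$, and no finite block length attains the second: for every $n$, the private information of $n$ uses vanishes for some $p>3/7$. Thus the number of uses needed to detect private capacity is unbounded already for input dimension two and output dimension eight.
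\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

The Doeblin coefficient $\sum_y\min_x W(y|x)$ of a classical channel $W$ is the weight of the part of the output that ignores the input. For a quantum channel $\cN_{A\to B}$ with Choi operator $\Gamma^{\cN}$, the corresponding quantity is
\begin{equation}\label{eq:alpha}
\alpha(\cN):=\max_{X=X^\dagger}\{\Tr[X]: I_A\otimes X\le\Gamma^{\cN}\},
\end{equation}
and imposing $X\ge0$ gives the variant $\alpha_+(\cN)$ \cite{Wolf,Hirche24}. George, Hirche, Nuradha, and Wilde \cite{GHNW} developed these coefficients into computable bounds on the loss of distinguishability under noise. They also considered the opposite question of how much distinguishability must survive. For a divergence $\DD$, this is measured by the expansion coefficient and the complete expansion coefficient,
\begin{equation}\label{eq:exp}
\check\eta_{\DD}(\cN):=\inf_{\rho,\sigma}\frac{\DD(\cN(\rho)\|\cN(\sigma))}{\DD(\rho\|\sigma)},
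\qquad
\check\eta^c_{\DD}(\cN):=\inf_{\substack{R,\ \rho_{RA},\sigma_{RA}\\ \rho_R=\sigma_R}}
\frac{\DD((\id\otimes\cN)(\rho)\|(\id\otimes\cN)(\sigma))}{\DD(\rho\|\sigma)},
\end{equation}
where the denominators are required to be positive and finite.

For the trace distance, a reverse Doeblin coefficient gives a lower bound on both quantities \cite{Hirche24,GHNW}. For the relative entropy $D$, the general results have been negative. The coefficient $\check\eta_D$ often vanishes \cite{LS,Hirche24}, and Belzig, Gao, Smith, and Wu showed that it does so for every non-unitary channel whose output dimension is at most its input dimension \cite{BGSW}. On the other hand, it is positive for erasure channels with erasure probability below one. Further variants with a reference system are studied in \cite{HGNW}. We know of no earlier formula for $\check\eta_D$, and of no characterization of the channels for which it is positive.

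Reverse data processing matters for privacy, because it tells us how much an eavesdropper is guaranteed to learn. The private capacity is the regularization of the private information \cite{Devetak,CWY}, and the regularization is necessary \cite{SRS}. Elkouss and Strelchuk showed that superadditivity can occur beyond any given number of uses \cite{ES}. Cubitt et al.\ showed that arbitrarily many uses can be needed to see a positive quantum capacity \cite{Cubitt}. In both constructions the dimension grows with the number of uses. In the other direction, Zhu and Wang recently found a channel with zero private capacity that is not antidegradable \cite{ZWa}; see also \cite{ZWb,Hirche26}. Thus neither of the two standard tests, antidegradability and the private information of a few uses, locates the point at which privacy becomes possible.

\subsection{Summary of Contributions}

All systems in this paper are finite dimensional, and the input dimension $d$ is at least two. Our results on expansion coefficients hold for every channel $\cN$, whose complementary channel we denote by $\hN$.

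\begin{enumerate}
\item We prove that
\begin{equation}\label{eq:main}
\check\eta_D(\cN)=\inf_{\psi\text{ pure}}\ \max_{X\ge0}\{\Tr[X]:\psi_A\otimes X\le\Gamma^{\hN}\}
\end{equation}
(Proposition~\ref{prop:form} and Theorem~\ref{thm:exp}). This is the program for $\alpha_+(\hN)$, with the identity replaced by a worst-case pure state. The same value is obtained for the hockey-stick divergences $E_\gamma$ with $\gamma>1$ and for the smooth $f$-divergences built from them. It is positive if and only if every singular input state has an output of smaller rank than $\cN(I)$ (Corollary~\ref{cor:rank}).

\item We prove that $\check\eta^c_D(\cN)=\alpha_H(\hN)$, where the harmonic Doeblin coefficient $\alpha_H$ is a semidefinite program (Definition~\ref{def:H} and Theorem~\ref{thm:exp}). We also give channels for which $\check\eta_D(\cN)$ is arbitrarily close to one while $\check\eta_D(\cN\otimes\cN)=0$ (Section~\ref{sec:collapse}).
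\end{enumerate}

We then apply these results to private communication. Let $\cM$ be a measurement channel with POVM $(\Lambda_y)_y$, and let $\cT_p:=p\id\oplus(1-p)\cM$ for $p\in[0,1)$. We call $\cT_p$ a \emph{transmit-or-measure channel}.

\begin{enumerate}
\setcounter{enumi}{2}
\item For every such $\cM$, we prove in Theorem~\ref{thm:threshold} that
\begin{align}
\cT_p\text{ is antidegradable}&\iff \frac p{1-p}\le\alpha(\cM)=\sum_y\lambda_{\min}(\Lambda_y),\\
\cT_p\text{ has zero private capacity}&\iff \frac p{1-p}\le\alpha_H(\cM)=\min_\omega\sum_{y:\Lambda_y>0}\frac1{\Tr[\omega\Lambda_y^{-1}]},
\end{align}
where $\omega$ ranges over states. The second threshold arises from the first by replacing each minimum with a harmonic mean.

\item For informationally complete qubit POVMs with invertible elements, we prove a dichotomy (Theorem~\ref{thm:unbounded}). If the minimizer $\omega$ is pure, then one use detects the private capacity everywhere above the threshold. If it is mixed, then no fixed number of uses does. Table~\ref{tab} shows an instance of the second case.
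\end{enumerate}

We are not aware of an earlier family of channels whose private capacity threshold is known exactly and is provably not attained at any finite block length. These results also respond to the request in \cite[Section~9.2]{GHNW} for uses of Doeblin coefficients that do not pass through trace-distance contraction.

Our proofs use three earlier ideas. The first is Frenkel's integral formula for the relative entropy \cite{Frenkel,HT}. The second is to perturb a singular input and compare the supports of the outputs, as in \cite{Siddhu,SD,BGSW,ZWb}. The third is the method of Zhu and Wang, who compare two channels by means of unbiased estimators with smaller second moments \cite{ZWa}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}\hline\hline
Range of $p$ & Antidegradable & Private information of $n$ uses & Private capacity\\\hline\hline
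$0\le p\le 1/3$ & yes & $0$ & $0$\\\hline
$1/3<p\le3/7$ & no & $0$ & $0$\\\hline
$3/7<p\le p_n$ & no & $0$ & positive\\\hline\hline
\end{tabular}
\caption{The transmit-or-measure channel of Example~\ref{ex:pauli} with $\mu=1/2$. A number $p_n>3/7$ as in the last row exists for every $n$.}
\label{tab}
\end{table}

\section{Preliminaries}

We write $\psi=|\psi\rangle\langle\psi|$ for a unit vector $|\psi\rangle$, and $\psi^\perp:=I-\psi$. Inverses are taken on the support, and logarithms are natural. It is convenient to work with the transposed Choi operator
\begin{equation}
G^{\cN}:=(\Gamma^{\cN})^T,\qquad \Gamma^{\cN}:=\sum_{i,j}|i\rangle\langle j|\otimes\cN(|i\rangle\langle j|).
\end{equation}
Replacing $\Gamma$ by $G$ does not change the values in \eqref{eq:alpha} and \eqref{eq:main}.

If $\cN_{A\to B}$ has Kraus operators $(K_e)_e$, its complement is $\hN(\rho):=\sum_{e,e'}\Tr[K_e\rho K_{e'}^\dagger]\,|e\rangle\langle e'|_E$. Setting $K:=\sum_eK_e\otimes\langle e|$, which maps $A\otimes E$ to $B$, we have
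\begin{equation}\label{eq:K}
\cN(\rho)=K(\rho\otimes I_E)K^\dagger,\qquad G^{\hN}=K^\dagger K.
\end{equation}
A flagged mixture $\bigoplus_ip_i\cK_i$ applies the channel $\cK_i$ with probability $p_i$, with orthogonal output spaces for different $i$. We call the $\cK_i$ its branches.

\subsection{Quantum Divergences}

For $\gamma\ge1$, the hockey-stick divergence is $E_\gamma(\rho\|\sigma):=\Tr[(\rho-\gamma\sigma)_+]$. For a convex, twice continuously differentiable function $f$ on $(0,\infty)$ with $f(1)=0$, define \cite{HT}
\begin{equation}\label{eq:Df}
D_f(\rho\|\sigma):=\int_1^\infty \Big(f''(\gamma)E_\gamma(\rho\|\sigma)+\gamma^{-3}f''(\gamma^{-1})E_\gamma(\sigma\|\rho)\Big)\,d\gamma.
\end{equation}
Frenkel's formula \cite{Frenkel,HT} states that $f(x)=x\ln x$ gives $D(\rho\|\sigma)=\Tr[\rho(\ln\rho-\ln\sigma)]$.

We also need a second representation of $D$, due to Lesniewski and Ruskai \cite{LR}. For $H$ Hermitian and $S,T\ge0$, let
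\begin{equation}\label{eq:q}
q(H;S,T):=\sup_Z\big\{2\operatorname{Re}\Tr[Z^\dagger H]-\Tr[SZZ^\dagger]-\Tr[TZ^\dagger Z]\big\}
=\sum_{i,j}\frac{|\langle e_i|H|f_j\rangle|^2}{s_i+t_j}.
\end{equation}
Here $Z$ ranges over all operators, $S=\sum_is_i|e_i\rangle\langle e_i|$ and $T=\sum_jt_j|f_j\rangle\langle f_j|$ are spectral decompositions, and $0/0:=0$. The equality follows by optimizing each entry $\langle e_i|Z|f_j\rangle$. In particular, if $H,S,T$ are block diagonal, then $Z$ may be taken block diagonal. Applying the identity
\[
x\ln(x/y)-x+y=\int_0^1\frac{(1-s)(x-y)^2}{sx+(1-s)y}\,ds
\]
to the eigenvalues of two states gives
\begin{equation}\label{eq:Dq}
D(\rho\|\sigma)=\int_0^1(1-s)\,q(\rho-\sigma;s\rho,(1-s)\sigma)\,ds.
\end{equation}
Let $\sigma>0$ have eigenvalues $\sigma_i$, and let $H$ be traceless and Hermitian. The Hessian of the negative entropy at $\sigma$ is
\begin{equation}\label{eq:g}
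g_\sigma(H):=\lim_{t\to0}\frac{2D(\sigma+tH\|\sigma)}{t^2}
=2\int_0^1(1-s)\,q(H;s\sigma,(1-s)\sigma)\,ds
=\sum_{i,j}|H_{ij}|^2\,\frac{\ln\sigma_i-\ln\sigma_j}{\sigma_i-\sigma_j},
\end{equation}
where the last quotient means $1/\sigma_i$ if $\sigma_i=\sigma_j$. For states $\rho,\sigma>0$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
D(\rho\|\sigma)=\int_0^1(1-t)\,g_{\sigma+t(\rho-\sigma)}(\rho-\sigma)\,dt.
\end{equation}

When states $\rho_{RA}$ and $\sigma_{RA}$ are fixed, we abbreviate
\begin{equation}
D[\cK]:=D\big((\id_R\otimes\cK)(\rho)\,\|\,(\id_R\otimes\cK)(\sigma)\big).
\end{equation}
Thus $D[\id]=D(\rho\|\sigma)$, $D[\Tr]=D(\rho_R\|\sigma_R)$, and $D[\bigoplus_ip_i\cK_i]=\sum_ip_iD[\cK_i]$. Similarly, $q[\cK]$ and $g[\cK]$ mean that $\id_R\otimes\cK$ is applied to every argument.

\subsection{Private Capacity}

The private information of $\cN$ is
\begin{equation}\label{eq:P1}
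P^{(1)}(\cN):=\sup_{(r_u,\rho_u)_u}\sum_ur_u\Big[D(\cN(\rho_u)\|\cN(\bar\rho))-D(\hN(\rho_u)\|\hN(\bar\rho))\Big],
\end{equation}
where the supremum is over finite ensembles and $\bar\rho:=\sum_ur_u\rho_u$. The private capacity equals $P(\cN)=\sup_n\frac1nP^{(1)}(\cN^{\otimes n})$ \cite{Devetak,CWY}.

The objective in \eqref{eq:P1} is a difference of Holevo quantities and hence is continuous in the ensemble. Therefore $P^{(1)}(\cN)=0$ whenever $D(\hN(\rho)\|\hN(\sigma))\ge D(\cN(\rho)\|\cN(\sigma))$ for all states $\rho,\sigma>0$. A channel is antidegradable if $\cN=\mathcal D\circ\hN$ for some channel $\mathcal D$.

\section{Doeblin-Type Coefficients}

\subsection{Certification Value}

Suppose that the input of a channel is either $\psi$ or some state orthogonal to it. The receiver may announce ``$\psi$'' or remain silent, and an announcement must never be wrong.

\begin{definition}[Certification Value]
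For a channel $\cN$ and a pure input $\psi$, define
\begin{equation}\label{eq:beta}
\beta(\cN,\psi):=\max_{0\le M\le I}\{\Tr[M\cN(\psi)]:\Tr[M\cN(\psi^\perp)]=0\},
\qquad \beta(\cN):=\inf_\psi\beta(\cN,\psi).
\end{equation}
\end{definition}

The maximum is attained by the projector $Q_\psi$ onto $\ker\cN(\psi^\perp)$. It follows that $\beta(\id,\psi)=1$ and
\begin{equation}\label{eq:flag}
\beta\Big(\bigoplus_ip_i\cK_i,\psi\Big)=\sum_ip_i\,\beta(\cK_i,\psi).
\end{equation}

\begin{proposition}[Doeblin Form]\label{prop:form}
For every channel $\cN$ and pure state $\psi$,
\begin{equation}
\beta(\cN,\psi)=\max_{X\ge0}\{\Tr[X]:\psi\otimes X\le G^{\hN}\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $K$ be as in \eqref{eq:K}. By the polar decomposition of $K$, the map $M\mapsto T:=K^\dagger MK$ sends the operator interval $[0,I]$ onto $[0,G^{\hN}]$. The constraint in \eqref{eq:beta} becomes $\Tr[T(\psi^\perp\otimes I)]=0$. For $T\ge0$, this says that $T=\psi\otimes X$ with $X\ge0$. The objective is then $\Tr[T(\psi\otimes I)]=\Tr[X]$.
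\end{proof}

\subsection{Harmonic Doeblin Coefficient}

\begin{definition}[Harmonic Doeblin Coefficient]\label{def:H}
For a channel $\cK_{A\to E}$, let
\[
E_0:=\{|e\rangle\in E:A\otimes|e\rangle\subseteq\supp G^{\cK}\},
\]
and let $W$ be the compression of $(G^{\cK})^{-1}$ to $A\otimes E_0$, on which it is positive definite. Define
\begin{equation}\label{eq:H}
\alpha_H(\cK):=\min_\omega h(\omega),\qquad h(\omega):=\Tr\Big[\big(\Tr_A[(\omega\otimes I)W]\big)^{-1}\Big],
\end{equation}
where $\omega$ ranges over the states of $A$. If $E_0=\{0\}$, we set $h:=0$.
\end{definition}

The function $h$ is continuous. By a Schur complement, $\alpha_H(\cK)$ is the value of the semidefinite program
\begin{equation}
\min_{\omega,X}\left\{\Tr[X]:\ \omega\ge0,\ \Tr[\omega]=1,\
\begin{pmatrix}X&I\\I&\Tr_A[(\omega\otimes I)W]\end{pmatrix}\ge0\right\}.
\end{equation}
Each of $\alpha_H(\cK)$ and $\alpha_+(\cK)$ is positive exactly when $E_0\ne\{0\}$. Unlike the coefficients in \cite{GHNW}, $\alpha_H$ does not reduce to the classical Doeblin coefficient on classical channels.

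\begin{proposition}\label{prop:ref}
Let $\cN$ be a channel, and let $h$ be the function in \eqref{eq:H} for $\hN$. For every pure state $\xi_{RA}$,
\begin{equation}
\beta(\id_R\otimes\cN,\xi)\ge h(\xi_A),
\end{equation}
with equality if $\xi_A>0$. Hence $\beta(\id_R\otimes\cN)\ge\alpha_H(\hN)$, with equality if $\dim R\ge d$.
\end{proposition}

\begin{proof}
Write $G:=G^{\hN}$ and $\omega:=\xi_A$. For the channel $\id_R\otimes\cN$, the constraint in Proposition~\ref{prop:form} is $\xi\otimes X\le I_R\otimes G$. Recall that, for $S\ge0$, the inequality $LL^\dagger\le S$ holds if and only if the range of $L$ lies in $\supp S$ and $L^\dagger S^{-1}L\le I$. With $L=|\xi\rangle\otimes X^{1/2}$, the constraint becomes
\begin{equation}
\supp\omega\otimes\supp X\subseteq\supp G,\qquad X^{1/2}\Tr_A[(\omega\otimes I)G^{-1}]X^{1/2}\le I.
\end{equation}
The first condition holds if $\supp X\subseteq E_0$, and it is equivalent to this when $\omega>0$. For $X$ supported on $E_0$, the second condition reads $X\le(\Tr_A[(\omega\otimes I)W])^{-1}$. This proves the first claim. The second claim follows from the continuity of $h$.
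\end{proof}

\section{Expansion Coefficients}

The tests $Q_\psi$ for different $\psi$ need not be compatible, so they do not in general combine into a procedure that recovers the input. The key observation is that a hockey-stick divergence requires only one test, and that one test can dominate all the relevant $Q_\psi$.

\begin{lemma}\label{lem:positive}
For every channel $\cN$ and Hermitian operator $H$, we have $\Tr[\cN(H)_+]\ge\beta(\cN)\Tr[H_+]$.
\end{lemma}

\begin{proof}
Write $H=H_+-H_-$, let $H_+=\sum_i\lambda_i\psi_i$ be a spectral decomposition with $\lambda_i>0$, and put $\Pi:=\sum_i\psi_i$. Let $Q$ be the projector onto $\ker\cN(I-\Pi)$. Since $H_-\le\|H\|_\infty(I-\Pi)$, we have $\Tr[Q\cN(H_-)]=0$. Since $I-\Pi\le\psi_i^\perp$, we have $\ker\cN(\psi_i^\perp)\subseteq\ker\cN(I-\Pi)$, that is, $Q_{\psi_i}\le Q$. Therefore
\[
\Tr[\cN(H)_+]\ge\Tr[Q\cN(H)]=\sum_i\lambda_i\Tr[Q\cN(\psi_i)]\ge\sum_i\lambda_i\,\beta(\cN,\psi_i)\ge\beta(\cN)\Tr[H_+].\qedhere
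\]
\end{proof}

The next lemma provides states that saturate this bound.

\begin{lemma}\label{lem:limit}
Let $\pi$ be a state whose support is the orthogonal complement of $|\psi\rangle$, and put $\tau_x:=(1-x)\pi+x\psi$. Fix distinct $u,w>0$. For every channel $\cN$, every $\gamma>1$, and every $f$ as in \eqref{eq:Df},
\begin{align}
\lim_{\varepsilon\downarrow0}\varepsilon^{-1}E_\gamma(\cN(\tau_{u\varepsilon})\|\cN(\tau_{w\varepsilon}))&=(u-\gamma w)_+\,\beta(\cN,\psi),\label{eq:lim1}\\
\lim_{\varepsilon\downarrow0}\varepsilon^{-1}D_f(\cN(\tau_{u\varepsilon})\|\cN(\tau_{w\varepsilon}))&=k_f(u,w)\,\beta(\cN,\psi),\label{eq:lim2}
\end{align}
where $k_f(u,w):=\int_1^\infty\big(f''(\gamma)(u-\gamma w)_++\gamma^{-3}f''(\gamma^{-1})(w-\gamma u)_+\big)\,d\gamma$.
\end{lemma}

\begin{proof}
Let $S,T\ge0$, and let $Q$ project onto $\ker T$. We first note that
\begin{equation}\label{eq:kernel}
\lim_{t\to\infty}\Tr[(S-tT)_+]=\Tr[QS].
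\end{equation}
The test $Q$ gives the lower bound. For the upper bound, let $M_t$ project onto the positive part of $S-tT$. Then $t\Tr[M_tT]\le\Tr[S]$, so every limit point $M$ of $M_t$ satisfies $M\le Q$. Since $\Tr[(S-tT)_+]\le\Tr[M_tS]$, we obtain \eqref{eq:kernel}.

Now observe that
\[
\varepsilon^{-1}(\tau_{u\varepsilon}-\gamma\tau_{w\varepsilon})=(u-\gamma w)\psi-t_\varepsilon\pi,
\qquad t_\varepsilon:=\frac{\gamma-1}\varepsilon+u-\gamma w\to\infty.
\]
If $u\le\gamma w$, this operator is negative semidefinite for small $\varepsilon$. Otherwise we apply \eqref{eq:kernel}, using $\ker\cN(\pi)=\ker\cN(\psi^\perp)$. This proves \eqref{eq:lim1}.

For small $\varepsilon$, both hockey-stick divergences in \eqref{eq:Df} are at most $\varepsilon|u-w|$, and both vanish for $\gamma\ge\max\{u/w,w/u\}$. Thus \eqref{eq:lim2} follows by dominated convergence.
\end{proof}

\begin{theorem}[Exact Reverse Data Processing]\label{thm:exp}
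Let $\DD$ be $E_\gamma$ with $\gamma>1$, or $D_f$ with $f$ as in \eqref{eq:Df} and not affine. In particular, $\DD$ may be the relative entropy. For every channel $\cN$,
\begin{equation}
\check\eta_{\DD}(\cN)=\beta(\cN),\qquad \check\eta^c_{\DD}(\cN)=\alpha_H(\hN).
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:positive} to $\rho-\gamma\sigma$ and to $\sigma-\gamma\rho$. Since the weights in \eqref{eq:Df} are non-negative, we obtain $\check\eta_{\DD}(\cN)\ge\beta(\cN)$.

For the opposite inequality, choose $u,w$ such that the constant $(u-\gamma w)_+$ or $k_f(u,w)$ is positive. For non-affine $f$, this holds when one of $u/w$ and $w/u$ is sufficiently large. Applying Lemma~\ref{lem:limit} to $\cN$ and to $\id$ gives
\begin{equation}\label{eq:ratio}
\lim_{\varepsilon\downarrow0}\frac{\DD(\cN(\tau_{u\varepsilon})\|\cN(\tau_{w\varepsilon}))}{\DD(\tau_{u\varepsilon}\|\tau_{w\varepsilon})}=\beta(\cN,\psi).
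\end{equation}
Taking the infimum over $\psi$ proves the first equality.

The first equality for $\id_R\otimes\cN$, together with Proposition~\ref{prop:ref}, gives $\check\eta^c_{\DD}(\cN)\ge\alpha_H(\hN)$. For the opposite inequality we must arrange equal marginals. Let $\omega=\sum_i\omega_i|i\rangle\langle i|>0$ be a state, and let $|\xi\rangle:=\sum_i\sqrt{\omega_i}\,|i\rangle_R|i\rangle_A$ with $\dim R=d$. For small $\delta>0$, define
\[
\pi:=\delta\,\xi^\perp+\sum_i\big(\omega_i-\delta(d-\omega_i)\big)\,|i\rangle\langle i|_R\otimes|i+1\rangle\langle i+1|_A,
\]
with addition modulo $d$. This is a state whose support is the orthogonal complement of $|\xi\rangle$, and $\pi_R=\xi_R$. Hence all the states $(1-x)\pi+x\xi$ have the same marginal on $R$. By \eqref{eq:ratio} and Proposition~\ref{prop:ref}, we get $\check\eta^c_{\DD}(\cN)\le h(\omega)$. The continuity of $h$ concludes the proof.
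\end{proof}

\begin{corollary}[Positivity]\label{cor:rank}
We have $\check\eta_D(\cN)>0$ if and only if $\rank\cN(\rho)<\rank\cN(I)$ for every singular state $\rho$. In that case, $\check\eta_D(\cN)$ is at least the smallest non-zero eigenvalue of $\cN(I)$.
\end{corollary}

\begin{proof}
Restrict the output space to $\supp\cN(I)$. Every singular state is dominated by some $\psi^\perp$, so the rank condition says that $Q_\psi\ne0$ for all $\psi$. Both claims now follow from $\beta(\cN,\psi)=\Tr[Q_\psi\cN(I)]$.
\end{proof}

\begin{corollary}[Two Uses]\label{cor:two}
For every channel $\cN$, we have $\alpha_H(\hN)^2\le\check\eta_D(\cN\otimes\cN)\le\alpha_H(\hN)$.
\end{corollary}

\begin{proof}
Write $\cN\otimes\cN=(\cN\otimes\id_B)\circ(\id_A\otimes\cN)$. By Theorem~\ref{thm:exp} and Proposition~\ref{prop:ref}, each factor has expansion coefficient at least $\alpha_H(\hN)$, with equality for $\id_A\otimes\cN$. The upper bound then follows from data processing.
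\end{proof}

\section{Expansion Coefficients for Example Channels}

\subsection{A Channel Whose Coefficient Collapses on Two Uses}\label{sec:collapse}

Let $\Phi$ be the standard maximally entangled state on $A\otimes E$, with $\dim E=d$, and consider
\begin{equation}
\cN(\rho):=\frac d{d^2-1}\,\Phi^\perp(\rho\otimes I_E)\,\Phi^\perp,\qquad G^{\hN}=\frac d{d^2-1}\,\Phi^\perp.
\end{equation}
For $X\ge0$, the inequality $\psi\otimes X\le G^{\hN}$ holds exactly when $X\le\frac d{d^2-1}(I-\psi^T)$. Also, $E_0=\{0\}$. Hence
\begin{equation}
\check\eta_D(\cN)=\frac d{d+1},\qquad \check\eta^c_D(\cN)=\check\eta_D(\cN\otimes\cN)=0.
\end{equation}
In particular, the receiver cannot recover the input exactly with any non-zero heralded probability, since this would make $\check\eta^c_D(\cN)$ positive. The lower bound in Theorem~\ref{thm:exp} therefore cannot be explained by simulating an erasure channel.

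\subsection{Complements of Measurement Channels}\label{sec:luders}

Fix a POVM $(\Lambda_y)_{y\in\cY}$ with $\cY$ finite. The measurement channel and its complement, the L\"uders instrument, are
\begin{equation}
\cM(\rho):=\sum_y\Tr[\Lambda_y\rho]\,|y\rangle\langle y|,\qquad
\cL(\rho):=\sum_y\Lambda_y^{1/2}\rho\Lambda_y^{1/2}\otimes|y\rangle\langle y|.
\end{equation}
Here $G^{\cM}=\sum_y\Lambda_y\otimes|y\rangle\langle y|$, and $\alpha(\cM)=\sum_y\lambda_{\min}(\Lambda_y)$ by \cite[Section~7.2]{GHNW}. Let $\cY_0:=\{y:\Lambda_y>0\}$, and put $W_y:=\Lambda_y^{-1}$ for $y\in\cY_0$. Definition~\ref{def:H} gives
\begin{equation}\label{eq:a}
a:=\alpha_H(\cM)=\min_\omega\sum_{y\in\cY_0}\frac1{\Tr[\omega W_y]}.
\end{equation}
From now on, $\omega$ denotes a minimizer, and $x_y:=1/\Tr[\omega W_y]$ for $y\in\cY_0$. The derivative of the objective at $\omega$ toward any state $\omega'$ is $a-\sum_yx_y^2\Tr[\omega'W_y]$, and it is non-negative. Thus
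\begin{equation}\label{eq:opt}
\sum_{y\in\cY_0}x_y=a,\qquad \sum_{y\in\cY_0}x_y^2W_y\le aI.
\end{equation}

The next proposition shows that, for $\cL$, entanglement between many uses can replace the reference system up to a factor linear in the number of uses.

\begin{proposition}\label{prop:luders}
If $\cY_0$ is empty, then $\beta(\cL)=0$. Otherwise, let $\kappa$ be the largest condition number of $\Lambda_y$ over $y\in\cY_0$. For all $n\ge1$,
\begin{equation}\label{eq:tensor}
a^n\le\beta(\cL^{\otimes n})\le(4+2n\ln\kappa)\,a^n.
\end{equation}
If $\omega$ is pure, then $\beta(\cL)=a$. If $\omega$ is not pure and the $W_y$ span all operators on $A$, then $\beta(\cL^{\otimes n})>a^n$ for every $n$.
\end{proposition}

\begin{proof}
For a string $\by$, let $\Lambda_\by$, $W_\by$, and $x_\by$ denote the corresponding products. In Proposition~\ref{prop:form}, dephasing $X$ preserves feasibility and the trace, so
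\[
\beta(\cL^{\otimes n},\psi)=\sum_{\by\in\cY^n}\max\{x\ge0:x\psi\le\Lambda_\by\}.
\]
A summand equals $1/\langle\psi|\Lambda_\by^{-1}|\psi\rangle$ if $|\psi\rangle\in\supp\Lambda_\by$, and it is zero otherwise. The singular $\Lambda_\by$ thus contribute only on a finite union of proper subspaces. By continuity of the remaining terms,
\begin{equation}\label{eq:Fn}
\beta(\cL^{\otimes n})=\min_\psi\sum_{\by\in\cY_0^n}\frac1{\langle\psi|W_\by|\psi\rangle}.
\end{equation}
This proves the claim for empty $\cY_0$.

For $m>0$ we have $1/m\ge2x-x^2m$, with equality only if $xm=1$. By \eqref{eq:opt}, the sum in \eqref{eq:Fn} is therefore at least
\[
2a^n-\langle\psi|\Big(\sum_yx_y^2W_y\Big)^{\otimes n}|\psi\rangle\ge a^n.
\]
Equality forces $\langle\psi|W_\by|\psi\rangle=1/x_\by=\Tr[\omega^{\otimes n}W_\by]$ for all $\by\in\cY_0^n$. If the $W_y$ span, this gives $\psi=\omega^{\otimes n}$, which is impossible unless $\omega$ is pure. If $\omega$ is pure, the choice $\psi=\omega$ gives $\beta(\cL)=a$.

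It remains to prove the upper bound. Let $|v\rangle:=(\omega^{1/2})^{\otimes n}|z\rangle$, where $|z\rangle$ is a standard complex Gaussian vector, so that $\mathbb E\|v\|^2=1$. Put $\delta:=\kappa^{-n}$ and $m_\by:=\Tr[\omega^{\otimes n}W_\by]$. Since $\langle v|W_\by|v\rangle\ge\delta m_\by\|v\|^2$, we have
\[
\frac{\|v\|^2}{\langle v|W_\by|v\rangle}\le\frac{1+\|v\|^2}{\langle v|W_\by|v\rangle+\delta m_\by}.
\]
Inserting $|\psi\rangle=|v\rangle/\|v\|$ into \eqref{eq:Fn} gives, almost surely,
\begin{equation}\label{eq:random}
\frac{\beta(\cL^{\otimes n})}{1+\|v\|^2}\le\sum_{\by\in\cY_0^n}\frac1{\langle v|W_\by|v\rangle+\delta m_\by}.
\end{equation}
By Jensen's inequality, the left side has expectation at least $\beta(\cL^{\otimes n})/2$. Diagonalizing the quadratic form shows that $\langle v|W_\by|v\rangle/m_\by$ is a convex combination of exponential random variables of mean one. By convexity of $t\mapsto1/(t+\delta)$,
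\[
\mathbb E\,\frac{m_\by}{\langle v|W_\by|v\rangle+\delta m_\by}\le\int_0^\infty\frac{e^{-t}}{t+\delta}\,dt\le\ln(1+\delta^{-1})+1\le2+n\ln\kappa.
\]
Since $\sum_\by1/m_\by=a^n$, taking expectations in \eqref{eq:random} proves \eqref{eq:tensor}.
\end{proof}

\section{Applications to Private Communication}

\subsection{A Criterion for Positive Private Capacity}

\begin{proposition}\label{prop:private}
If $\beta(\cN,\psi)>\beta(\hN,\psi)$ for some pure state $\psi$, then $P^{(1)}(\cN)>0$.
\end{proposition}

\begin{proof}
In \eqref{eq:P1}, use the states $\tau_\varepsilon$ and $\tau_{3\varepsilon}$ of Lemma~\ref{lem:limit} with equal probabilities. Their average is $\tau_{2\varepsilon}$. By \eqref{eq:lim2} with $f(x)=x\ln x$, the objective equals
\[
\frac\varepsilon2\big(k_f(1,2)+k_f(3,2)\big)\big(\beta(\cN,\psi)-\beta(\hN,\psi)\big)+o(\varepsilon),
\]
which is positive for small $\varepsilon$.
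\end{proof}

\begin{corollary}
If $\alpha_H(\hN)^2>\alpha_H(\cN)$, then $P^{(1)}(\cN\otimes\cN)>0$. In particular, this holds whenever $\alpha_+(\cN)=0<\alpha_+(\hN)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:exp} and Corollary~\ref{cor:two} give $\beta(\cN\otimes\cN)>\beta(\hN\otimes\hN)$. Apply Proposition~\ref{prop:private} to a state that nearly attains the latter infimum.
\end{proof}

\subsection{Exact Threshold for Transmit-or-Measure Channels}

With the notation of Section~\ref{sec:luders}, the transmit-or-measure channel and its complement are
\begin{equation}
\cT_p=p\id\oplus(1-p)\cM,\qquad \hT_p=p\Tr\oplus(1-p)\cL.
\end{equation}
In words, an eavesdropper intercepts the system with probability $1-p$, measures it, announces the outcome, and keeps the post-measurement state. Pairs of this form are among the generalized erasure channels of Siddhu and Griffiths \cite{SG}.

\begin{theorem}[Exact Thresholds]\label{thm:threshold}
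For every measurement channel $\cM$ and every $p\in[0,1)$, the following hold:
\begin{enumerate}
\item $\cT_p$ is antidegradable if and only if $p/(1-p)\le\alpha(\cM)$.
\item $P(\cT_p)=0$ if and only if $p/(1-p)\le\alpha_H(\cM)$.
\end{enumerate}
\end{theorem}

To show that the capacity vanishes, we follow the method of \cite{ZWa} and turn each estimator of the receiver into an estimator of the eavesdropper. The weights $x_y$ in \eqref{eq:opt} provide the construction.

\begin{lemma}\label{lem:lift}
Let $a=\alpha_H(\cM)>0$, and let $R$ be any reference system. For $H$ Hermitian and $S,T\ge0$ on $RA$,
\begin{equation}\label{eq:qlift}
q[\cL]+a\,q[\Tr]\ge q[\cM]+a\,q[\id].
\end{equation}
Consequently, for all states $\rho_{RA},\sigma_{RA}$ with $D(\rho\|\sigma)<\infty$,
\begin{equation}\label{eq:Dlift}
D[\cL]-D[\cM]\ge a\big(D[\id]-D[\Tr]\big).
\end{equation}
\end{lemma}

\begin{proof}
We suppress identity operators. In \eqref{eq:q}, take a trial operator $F=\sum_yF_y\otimes|y\rangle\langle y|$ for $q[\cM]$, where $F_y$ acts on $R$, and a trial operator $Y$ on $RA$ for $q[\id]$. Define
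\begin{equation}\label{eq:construction}
C:=\frac1a\sum_{y\in\cY_0}x_yF_y,\qquad Y_0:=Y-C,\qquad Z_y:=F_y+x_y\Lambda_y^{-1/2}Y_0\Lambda_y^{-1/2}\quad(y\in\cY_0).
\end{equation}
Put $Z_y:=F_y$ for $y\notin\cY_0$, and $Z:=\sum_yZ_y\otimes|y\rangle\langle y|$. Since $F_y$ commutes with $\Lambda_y$, the first relation in \eqref{eq:opt} gives
\begin{equation}\label{eq:first}
\cL^\dagger(Z)+aC=\cM^\dagger(F)+aY.
\end{equation}
For $y\in\cY_0$ we have $Z_y\Lambda_y^{1/2}=\Lambda_y^{1/2}F_y+x_y\Lambda_y^{-1/2}Y_0$. The second relation in \eqref{eq:opt} then gives
\begin{align}
\cL^\dagger(Z^\dagger Z)
&=\cM^\dagger(F^\dagger F)+a(C^\dagger Y_0+Y_0^\dagger C)+Y_0^\dagger\Big(\sum_{y\in\cY_0}x_y^2W_y\Big)Y_0\notag\\
&\le\cM^\dagger(F^\dagger F)+aY^\dagger Y-aC^\dagger C.\label{eq:second}
\end{align}
The construction \eqref{eq:construction} commutes with taking adjoints, so we also have
\begin{equation}\label{eq:third}
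\cL^\dagger(ZZ^\dagger)\le\cM^\dagger(FF^\dagger)+aYY^\dagger-aCC^\dagger.
\end{equation}
Use $Z$ and $C$ as trial operators for $q[\cL]$ and $q[\Tr]$. By \eqref{eq:first}--\eqref{eq:third}, the value they give on the left side of \eqref{eq:qlift} is at least the value that $F$ and $Y$ give on the right side. Taking the supremum over $F$ and $Y$ proves \eqref{eq:qlift}, and \eqref{eq:Dlift} follows from \eqref{eq:Dq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For $p=0$ the channel is antidegradable, so both claims hold. Assume that $p>0$, and put $\lambda:=p/(1-p)$.

\emph{Antidegradability.} Suppose that $\lambda\le\alpha(\cM)$, and choose $b_y\in[0,\lambda_{\min}(\Lambda_y)]$ with $\sum_yb_y=\lambda$. On outcome $y$, the eavesdropper applies the filter $\sqrt{b_y}\Lambda_y^{-1/2}$, which is a contraction. If it succeeds, she holds the input state and outputs it. If it fails, she outputs $y$. In the branch $\Tr$, she outputs $y$ with probability $b_y/\lambda$. In total she outputs the input with probability $(1-p)\lambda=p$, and she outputs $y$ with probability $(1-p)\Tr[\Lambda_y\rho]$. This simulates $\cT_p$.

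Conversely, suppose that $\cT_p=\mathcal D\circ\hT_p$. Compressing to the first block of the output gives
\[
p\rho=p\Tr[\rho]\,\theta+(1-p)\sum_y\mathcal D_y(\Lambda_y^{1/2}\rho\Lambda_y^{1/2}),
\]
where $\theta\ge0$ and each $\mathcal D_y$ is completely positive and trace non-increasing. The identity channel has a Choi operator of rank one, so every summand is a multiple of it. Since $d\ge2$, this forces $\theta=0$ and $\mathcal D_y(\Lambda_y^{1/2}\rho\Lambda_y^{1/2})=b_y\rho$ with $\sum_yb_y=\lambda$. Taking traces gives $b_y\le\Tr[\Lambda_y\rho]$ for every state $\rho$. Hence $\lambda\le\alpha(\cM)$.

\emph{Zero capacity.} Suppose that $\lambda\le a$. By \eqref{eq:Dlift} and $D[\id]\ge D[\Tr]$, we have, for every reference system,
\begin{equation}\label{eq:order}
D[\hT_p]-D[\cT_p]=(1-p)\Big(D[\cL]-D[\cM]-\lambda\big(D[\id]-D[\Tr]\big)\Big)\ge0.
\end{equation}
As in \cite{Watanabe,HRS}, we replace one copy of $\cT_p$ at a time by $\hT_p$, treating the other outputs as the reference. This gives $D[\hT_p^{\otimes n}]\ge D[\cT_p^{\otimes n}]$ for every $n$, and so $P(\cT_p)=0$.

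\emph{Positive capacity.} Suppose that $\lambda>a$. By Proposition~\ref{prop:luders}, there are $n$ and a pure state $\psi$ on $A^{\otimes n}$ such that $\beta(\cL^{\otimes n},\psi)<\lambda^n$. For each site $i$,
\[
\Tr_{A_i}[\psi^\perp]=dI-\Tr_{A_i}[\psi]\ge\Tr_{A_i}[\psi].
\]
Thus $\beta(\cK,\psi)=0$ for every channel $\cK$ that discards a site. Every branch of $\hT_p^{\otimes n}$ other than $\cL^{\otimes n}$ is of this kind, while $\cT_p^{\otimes n}$ has the branch $\id^{\otimes n}$. By \eqref{eq:flag},
\begin{equation}\label{eq:win}
\beta(\hT_p^{\otimes n},\psi)=(1-p)^n\beta(\cL^{\otimes n},\psi)<p^n\le\beta(\cT_p^{\otimes n},\psi).
\end{equation}
Proposition~\ref{prop:private} now gives $P^{(1)}(\cT_p^{\otimes n})>0$.
\end{proof}

\subsection{Unbounded Block Length with a Qubit Input}

The block length in the preceding proof diverges as $p$ decreases to the threshold
\begin{equation}
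p_*:=\frac{\alpha_H(\cM)}{1+\alpha_H(\cM)}.
\end{equation}
We now show that this can be unavoidable. For this we must control every ensemble on $n$ uses, in a regime where the comparison \eqref{eq:order} is false. Theorem~\ref{thm:exp} makes this possible, because it is sensitive to the absence of a reference system.

\begin{theorem}[Dichotomy for Qubit Measurements]\label{thm:unbounded}
Let $d=2$, and suppose that the operators $\Lambda_y$ are positive definite and span all $2\times2$ matrices. Let $\omega$ be a minimizer in \eqref{eq:a}.
\begin{enumerate}
\item If $\omega$ is pure, then $P^{(1)}(\cT_p)>0$ for every $p\in(p_*,1)$.
\item If $\omega$ is not pure, then for every $n$ there exists $p_n\in(p_*,1)$ such that
\begin{equation}
P^{(1)}(\cT_p^{\otimes n})=0<P(\cT_p)\qquad\text{for all }p\in(p_*,p_n].
\end{equation}
\end{enumerate}
\end{theorem}

For a qubit, $W_y=(\Tr[\Lambda_y]I-\Lambda_y)/\det\Lambda_y$, so the $W_y$ also span. In the second case, Proposition~\ref{prop:luders} therefore gives
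\begin{equation}\label{eq:strict}
\beta_n:=\beta(\cL^{\otimes n})>a^n\qquad\text{for all }n\ge1.
\end{equation}
We will show that the eavesdropper has a uniform margin at the threshold. Write $\cT:=\cT_{p_*}$. For states $\rho,\sigma>0$ on $A^{\otimes n}$, with no reference system, define
\begin{equation}
\Delta_n(\rho,\sigma):=D[\hT^{\otimes n}]-D[\cT^{\otimes n}].
\end{equation}

\begin{lemma}\label{lem:base}
In the second case of Theorem~\ref{thm:unbounded}, there exists $c_1>0$ such that $\Delta_1(\rho,\sigma)\ge c_1D(\rho\|\sigma)$ for all qubit states $\rho,\sigma>0$.
\end{lemma}

\begin{proof}
We have $\Delta_1=(1-p_*)(D[\cL]-D[\cM]-aD[\id])$. By \eqref{eq:taylor}, it suffices to bound
\[
r(\sigma,H):=\frac{g[\cL]-g[\cM]-a\,g[\id]}{g[\id]}
\]
away from zero, for states $\sigma>0$ and traceless Hermitian $H$ with $\|H\|_2=1$.

First suppose that the smallest eigenvalue $\varepsilon$ of $\sigma$ is close to zero. In the eigenbasis of $\sigma$, \eqref{eq:g} gives
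\[
g[\id]=\frac{H_{00}^2}{\varepsilon(1-\varepsilon)}+\frac{2|H_{01}|^2}{1-2\varepsilon}\ln\frac{1-\varepsilon}\varepsilon,
\]
which diverges uniformly in $H$ as $\varepsilon\to0$. The quantity $g[\cM]=\sum_y\Tr[\Lambda_yH]^2/\Tr[\Lambda_y\sigma]$ stays bounded, because $\Lambda_y>0$. Theorem~\ref{thm:exp} gives $g[\cL]\ge\beta_1\,g[\id]$. Hence there is $\varepsilon_0>0$ such that $r\ge(\beta_1-a)/2>0$ whenever $\varepsilon<\varepsilon_0$.

The remaining pairs $(\sigma,H)$ form a compact set on which $r$ is continuous, so it suffices to prove that $r>0$ at each of them. By \eqref{eq:g}, the numerator of $r$ is $2\int_0^1(1-s)\delta_s\,ds$, where
\[
\delta_s:=q[\cL]-q[\cM]-a\,q[\id]\quad\text{is evaluated at }(H;s\sigma,(1-s)\sigma).
\]
The function $\delta_s$ is continuous on $[0,1]$. It is non-negative by \eqref{eq:qlift}, since $q[\Tr]=0$. It is thus enough to show that $\delta_1>0$.

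At $s=1$, the maximizer in \eqref{eq:q} is the unique solution of $SZ=H$. The optimal trial operators for $q[\id]$ and $q[\cM]$ are therefore $Y=\sigma^{-1}H$ and the real numbers $F_y=\Tr[\Lambda_yH]/\Tr[\Lambda_y\sigma]$. Suppose that $\delta_1=0$. Then the operators $Z$ and $C$ obtained from \eqref{eq:construction} are also maximizers, so that
\[
C=0,\qquad \Lambda_y^{1/2}\sigma\Lambda_y^{1/2}Z_y=\Lambda_y^{1/2}H\Lambda_y^{1/2}.
\]
Substituting $Z_y=F_y+x_y\Lambda_y^{-1/2}\sigma^{-1}H\Lambda_y^{-1/2}$ gives
\[
F_y\sigma+x_yHW_y=H\qquad\text{for all }y.
\]
Hence $HW_y$ is Hermitian, which means that $H$ commutes with every $W_y$. Since the $W_y$ span, $H$ is a multiple of the identity. This contradicts $\Tr[H]=0$ and $\|H\|_2=1$.
\end{proof}

\begin{lemma}\label{lem:induction}
In the second case of Theorem~\ref{thm:unbounded}, for every $n$ there exists $c_n>0$ such that $\Delta_n(\rho,\sigma)\ge c_nD(\rho\|\sigma)$ for all states $\rho,\sigma>0$ on $A^{\otimes n}$.
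\end{lemma}

\begin{proof}
We use induction on $n$, with Lemma~\ref{lem:base} as the base case. Let $n\ge2$, and write $p:=p_*$. For a channel $\cK$ on the first site, put
\[
\Delta(\cK):=D[\cK\otimes\hT^{\otimes(n-1)}]-D[\cK\otimes\cT^{\otimes(n-1)}].
\]
This quantity is affine under flagged mixtures, and it is non-negative by \eqref{eq:order}. Applying \eqref{eq:order} to the first site shows that
\begin{equation}\label{eq:twobounds}
\Delta_n\ge\Delta(\hT)\ge p\,\Delta(\Tr),\qquad \Delta_n\ge\Delta(\cT)\ge(1-p)\,\Delta(\cM).
\end{equation}

Let $\Tr_i$ and $\cM_i$ denote the channels that discard or measure site $i$ and leave the other sites unchanged. The induction hypothesis, applied to the marginals, gives $\Delta(\Tr)\ge c_{n-1}D[\Tr_1]$. The same argument applies to every site, so
\begin{equation}\label{eq:discard}
D[\Tr_i]\le\frac{\Delta_n}{p\,c_{n-1}}\qquad\text{for all }i.
\end{equation}

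Next, let $D_0$ be the relative entropy between the two outcome distributions of the measurement on the first site. Let $r_y$ be the probability of outcome $y$ under $\rho$, and let $\rho_y,\sigma_y>0$ be the conditional states of the other sites. For every channel $\cK'$ on those sites,
\[
D[\cM\otimes\cK']=D_0+\sum_yr_y\,D(\cK'(\rho_y)\|\cK'(\sigma_y)).
\]
The induction hypothesis therefore gives
\[
\Delta(\cM)=\sum_yr_y\,\Delta_{n-1}(\rho_y,\sigma_y)\ge c_{n-1}\big(D[\cM_1]-D_0\big).
\]
Since $n\ge2$, data processing gives $D_0\le D[\Tr_n]$. Combining this with \eqref{eq:twobounds} and \eqref{eq:discard}, and again permuting the sites, we obtain
\begin{equation}\label{eq:measure}
D[\cM_i]\le\frac{\Delta_n}{(1-p)c_{n-1}}+\frac{\Delta_n}{p\,c_{n-1}}=\frac{\Delta_n}{p(1-p)c_{n-1}}\qquad\text{for all }i.
\end{equation}

Every branch of $\cT^{\otimes n}$ other than $\id^{\otimes n}$ is a post-processing of some $\cM_i$. By \eqref{eq:measure},
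\[
D[\cT^{\otimes n}]\le p^nD(\rho\|\sigma)+\frac{\Delta_n}{p(1-p)c_{n-1}}.
\]
On the other hand, Theorem~\ref{thm:exp} applied to the branch $\cL^{\otimes n}$ gives
\[
D[\hT^{\otimes n}]\ge(1-p)^n\beta_n\,D(\rho\|\sigma).
\]
Subtracting these inequalities and using $p=a(1-p)$, we arrive at
\[
\Big(1+\frac1{p(1-p)c_{n-1}}\Big)\Delta_n\ge(1-p)^n(\beta_n-a^n)\,D(\rho\|\sigma).
\]
By \eqref{eq:strict}, this provides a constant $c_n>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
If $\omega$ is pure, then $\beta(\cL)=a$ by Proposition~\ref{prop:luders}. For every $p>p_*$, we may then take $n=1$ in \eqref{eq:win}.

Suppose that $\omega$ is not pure, and fix $n$. The distributions over the branches of $n$ uses, for the parameters $p$ and $p_*$, are at total variation distance at most $n|p-p_*|$. The relative entropy of each branch lies in $[0,D(\rho\|\sigma)]$. By Lemma~\ref{lem:induction},
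\[
D[\hT_p^{\otimes n}]-D[\cT_p^{\otimes n}]\ge\big(c_n-2n|p-p_*|\big)\,D(\rho\|\sigma)
\]
for all states $\rho,\sigma>0$. Hence $P^{(1)}(\cT_p^{\otimes n})=0$ whenever $|p-p_*|\le c_n/(2n)$. Theorem~\ref{thm:threshold} gives $P(\cT_p)>0$ for every $p>p_*$, which concludes the proof.
\end{proof}

\begin{example}[Noisy Pauli Measurement]\label{ex:pauli}
Let $\mu\in(0,1)$, and consider the six POVM elements $\frac16(I\pm\mu\sigma_j)$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. The channel $\cT_p$ has input dimension two and output dimension eight. For a state with Bloch vector $(r_1,r_2,r_3)$, the objective in \eqref{eq:a} is
\[
\frac{1-\mu^2}3\sum_{j=1}^3\frac1{1-\mu^2r_j^2},
\]
which is minimized by the maximally mixed state. Thus
\begin{equation}
\alpha(\cM)=1-\mu,\qquad \alpha_H(\cM)=1-\mu^2,
\end{equation}
and the second case of Theorem~\ref{thm:unbounded} applies. For $\mu=1/2$, the channel is antidegradable exactly for $p\le1/3$, and it has zero private capacity exactly for $p\le3/7$. This gives Table~\ref{tab}.
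\end{example}

\paragraph{Discussion.}
The private information of $\cN^{\otimes n}$ is non-decreasing in $n$, since some of the inputs can be held fixed. Example~\ref{ex:pauli} therefore shows that no block length depending only on the input and output dimensions suffices to detect private capacity. Nevertheless, for transmit-or-measure channels, positivity of the capacity is determined by one semidefinite program for a single use.

The codes that reach the threshold have very small rates. The receiver learns most of his information from the event that all $n$ systems arrive. The eavesdropper learns most of hers from the event that she intercepts all of them, and a suitable entangled $\psi$ reduces her chance of certifying it to roughly $a^n$. The threshold is the point at which $p^n$ and $(1-p)^na^n$ are equal.

For $p>0$, the Choi operator of $\cT_p$ contains a maximally entangled block and so does not have positive partial transpose. The range $1/3<p\le3/7$ thus also provides qubit-input examples of the phenomenon found in \cite{ZWa}: zero private capacity with neither antidegradability nor a positive partial transpose.

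\section{Conclusion}

\subsection{Summary}

We determined the ordinary and complete relative entropy expansion coefficients of every finite-dimensional channel, in terms of Doeblin-type coefficients of its complement. For transmit-or-measure channels, the Doeblin coefficient of the measurement gives the antidegradability threshold, and its harmonic counterpart gives the private capacity threshold. For an explicit qubit family, the latter threshold is not attained at any finite block length.

\subsection{Open Questions}

\begin{enumerate}
\item What is the quantum capacity threshold of $\cT_p$? Theorem~\ref{thm:threshold} shows only that it is at least $p_*$.

\item How fast does the necessary block length grow as $p\downarrow p_*$ in Example~\ref{ex:pauli}? Proposition~\ref{prop:luders} shows that $O(\epsilon^{-1}\ln\epsilon^{-1})$ uses suffice at $p=p_*+\epsilon$. Our lower bound is not explicit.

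\item Is there a single-letter formula for $\lim_n\check\eta_D(\cN^{\otimes n})^{1/n}$ for a general channel? Proposition~\ref{prop:luders} evaluates this limit for complements of measurement channels.

\item Can the private capacity threshold of $p\id\oplus(1-p)\cK$ be determined for every entanglement-breaking channel $\cK$?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Wolf} M. M. Wolf, \emph{Quantum Channels and Operations: Guided Tour}, lecture notes (2012).
\bibitem{Hirche24} C. Hirche, Quantum Doeblin coefficients: A simple upper bound on contraction coefficients, arXiv:2405.00105 (2024).
\bibitem{GHNW} I. George, C. Hirche, T. Nuradha, and M. M. Wilde, Quantum Doeblin coefficients: Interpretations and applications, arXiv:2503.22823 (2025).
\bibitem{LS} N. LaRacuente and G. Smith, Information fragility or robustness under quantum channels, arXiv:2312.17450 (2023).
\bibitem{BGSW} P. Belzig, L. Gao, G. Smith, and P. Wu, Reverse-type data processing inequality, Commun. Math. Phys. \textbf{406}, 295 (2025).
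\bibitem{HGNW} C. Hirche, I. George, T. Nuradha, and M. M. Wilde, Conditional contraction coefficients and their applications to quantum networks, arXiv:2608.27171 (2026).
\bibitem{Devetak} I. Devetak, The private classical capacity and quantum capacity of a quantum channel, IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).
\bibitem{CWY} N. Cai, A. Winter, and R. W. Yeung, Quantum privacy and quantum wiretap channels, Probl. Inf. Transm. \textbf{40}, 318 (2004).
\bibitem{SRS} G. Smith, J. M. Renes, and J. A. Smolin, Structured codes improve the Bennett--Brassard-84 quantum key rate, Phys. Rev. Lett. \textbf{100}, 170502 (2008).
\bibitem{ES} D. Elkouss and S. Strelchuk, Superadditivity of private information for any number of uses of the channel, Phys. Rev. Lett. \textbf{115}, 040501 (2015).
\bibitem{Cubitt} T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. P\'erez-Garc\'ia, and S. Strelchuk, Unbounded number of channel uses may be required to detect quantum capacity, Nat. Commun. \textbf{6}, 6739 (2015).
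\bibitem{ZWa} C. Zhu and X. Wang, Quantum incapacity from observable shadows, arXiv:2607.24693 (2026).
\bibitem{ZWb} C. Zhu and X. Wang, Private communication via zero-private-capacity quantum channels, arXiv:2609.10520 (2026).
\bibitem{Hirche26} C. Hirche, Quantum estimation, channel orders, and private capacity, arXiv:2610.03706 (2026).
\bibitem{Frenkel} P. E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, Quantum \textbf{7}, 1102 (2023).
\bibitem{HT} C. Hirche and M. Tomamichel, Quantum R\'enyi and $f$-divergences from integral representations, Commun. Math. Phys. \textbf{405}, 208 (2024).
\bibitem{Siddhu} V. Siddhu, Entropic singularities give rise to quantum transmission, Nat. Commun. \textbf{12}, 5750 (2021).
\bibitem{SD} S. Singh and N. Datta, Detecting positive quantum capacities of quantum channels, npj Quantum Inf. \textbf{8}, 50 (2022).
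\bibitem{LR} A. Lesniewski and M. B. Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, J. Math. Phys. \textbf{40}, 5702 (1999).
\bibitem{SG} V. Siddhu and R. B. Griffiths, Positivity and nonadditivity of quantum capacities using generalized erasure channels, IEEE Trans. Inf. Theory \textbf{67}, 4533 (2021).
\bibitem{Watanabe} S. Watanabe, Private and quantum capacities of more capable and less noisy quantum channels, Phys. Rev. A \textbf{85}, 012326 (2012).
\bibitem{HRS} C. Hirche, C. Rouz\'e, and D. Stilck Fran\c{c}a, On contraction coefficients, partial orders and approximation of capacities for quantum channels, Quantum \textbf{6}, 862 (2022).
\end{thebibliography}

\end{document}
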